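# One True Particle: Optimal Rates for Reference-Based POMDP Planning via Anchored Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reference-based POMDPs replace the maximization in the Bellman backup by an expectation. Liang et al. (2026) state a convergence guarantee for them that assumes a uniform bound $d$ on the importance weights and spends at least $(d/\varepsilon)^{4D-2}$ simulator calls for accuracy $\varepsilon$ at horizon $D$. We propose Anchored Reference-Based Sampling (ARBS). At any fixed horizon and temperature it needs $O(d\,\varepsilon^{-2}\log(1/\delta))$ calls, and we prove that this is optimal. The uniform bound is unnecessary. If $d$ only bounds an averaged, exponentiated Rényi divergence of order $\alpha>1$, the optimal cost is $d\,\varepsilon^{-\max\{2,\,1/(\alpha-1)\}}\log(1/\delta)$, up to constants for $\alpha>3/2$ and up to powers of $\log(1/\varepsilon)$ otherwise. Thus $3/2$ is the critical order for the Monte Carlo rate. For finite-state models, and for models with Gaussian noise around bounded means, no divergence assumption is needed: $d$, which can be infinite or exponential in $D$, is replaced by a one-step constant.

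## 1 Introduction

A robot that cannot see its own state must plan over beliefs, and an online planner can only approximate those beliefs by sampling. Reference-based POMDPs (Kim et al., 2023) ease one part of this task. They penalize departures from a reference policy, so actions can be sampled and need not be enumerated.

Liang et al. (2026) build a long-horizon planner on this formulation and analyze an idealization of it, Reference-based Sparse Sampling (RBSS). Their Theorem 3 has two limitations. First, its cost is a power of $1/\varepsilon$ that grows with the horizon. Second, it assumes that the importance weight of a whole state trajectory is at most $d_\infty^{\max}$ after every history. This constant is infinite for a Gaussian position sensor. It is $2^{D-1}$ for a single bit that is redrawn and observed at each step.

Multilevel methods address the first limitation when conditional distributions can be sampled exactly. In a POMDP these distributions are the beliefs, and the simulator does not sample them. It does supply one exact sample, because the hidden trajectory that generated a history is distributed as the belief at that history. We call this trajectory the *anchor*. We show that one anchor suffices to estimate a smooth nonlinear function of the belief without bias. All further samples may come from a belief whose weights are clipped below the weight of the anchor, so large weights are paid for only when the anchor has one.

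This leads to four results.

- An unbiased $\mathcal Q$-value estimator with bounded variance, under no condition on the weights (Theorem 2).
- A cost bound that is linear in the divergence, with rate $\varepsilon^{-2}$ for every Rényi order above $3/2$ (Theorem 3).
- The same rate with no divergence or mixing assumption for finite-state and Gaussian-noise models (Theorem 4).
- Lower bounds for all algorithms, which match the dependence on the divergence, the confidence and the exponent of $\varepsilon$ at every order (Theorem 5).

**Remark.** Optimality refers to a fixed horizon and temperature. Our bounds contain a factor $D^{O(D)}$, and the cost of RBSS also contains a factor $D^{\Omega(D)}$. Like RBSS, ARBS is a theoretical algorithm, and we count only its calls to the model.

## 2 Background and Related Work

### 2.1 POMDP Background

A POMDP has spaces $\mathcal S,\mathcal A,\mathcal O$, an initial belief $b_0$, a transition kernel $\mathcal T(\cdot\mid s,a)$, an observation density $\mathcal Z(o\mid s',a)$, a reward $R(s,a)$ and a discount $\gamma\in(0,1]$.

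A history of depth $t$ is $h=(a_0,o_1,\dots,a_{t-1},o_t)$. A policy maps histories to action distributions. A path $x=(s_0,\dots,s_t)$ has likelihood $\prod_{i=1}^t\mathcal Z(o_i\mid s_i,a_{i-1})$, and its prior is given by $b_0$, $\mathcal T$ and the actions in $h$. We write $L(h)$ for the prior mean of the likelihood and $b_h$ for the posterior over paths. A function of the state is applied to a path through its last state.

### 2.2 Convergence of Sampling-Based Planners

Sparse sampling (Kearns et al., 2002) was extended to continuous observations by Lim et al. (2020, 2023), who introduced the constant $d_\infty^{\max}$. Liang et al. (2026) adapt their argument. With $C_{\mathcal A}$ actions and $C_{\mathcal S}$ particles per node, they state accuracy $\varepsilon=2\lambda/(1-\gamma)$ with failure probability

$$3C_{\mathcal A}(3C_{\mathcal A}C_{\mathcal S})^De^{-Ct_{\max}^2},\qquad t_{\max}=\frac{\lambda(1-\gamma)}{3d_\infty^{\max}}-\frac1{\sqrt C}>0,$$

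where $C=\min\{C_{\mathcal A},C_{\mathcal S}\}$. This forces $C\ge(d_\infty^{\max}/\varepsilon)^2$. One root action therefore costs at least $C^{2D-1}\ge(d_\infty^{\max}/\varepsilon)^{4D-2}$ calls.

For ordinary POMDPs, Kong and Indelman (2026) give a finite-time analysis of tree search. Tan and Xu (2026) use resampling, under a Doeblin condition and two-sided bounds on $\mathcal Z$. For fully observed regularized problems, polynomial costs are due to Grill et al. (2019), Meunier et al. (2025) and Dam (2026). Those methods need exact transitions, which here would be exact belief updates.

### 2.3 Nested Monte Carlo

Syed and Wang (2023) attain the rate $\varepsilon^{-2}$ for smooth nested expectations of fixed depth, given exact conditional samplers. The closest work that uses likelihood weights is by Hironaka et al. (2020). They treat one observation followed by a maximum over finitely many decisions. Under margin conditions, they reach $\varepsilon^{-2}$ when the weights have a moment of order greater than two. Deligiannidis et al. (2024) remove the bias of importance sampling by couplings, under moment conditions on the weights.

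Several of our ingredients are known:

- Grosse et al. (2015) use a simulated latent variable as an exact posterior sample.
- Our threshold is the auxiliary variable of slice sampling (Neal, 2003).
- Rejection sampling with a non-dominating envelope appears in Tierney (1994).
- Our backup combines the expansion of von Mises (1947), the Poisson estimator (Beskos et al., 2006) and Fourier debiasing (see Zhou and Li, 2019).
- The allocation of runs to levels is that of Giles (2008).

We have not seen the anchor identity (Lemma 1) or the threshold $3/2$ in earlier work.

### 2.4 Particle Filters

$\mathrm{Filter}(h)$ is the bootstrap filter with $N$ particles, started from $b_0$, with multinomial resampling at every step. It returns a path $X$, selected according to the final weights, and

$$W=\prod_{i=1}^t\frac1N\sum_{n=1}^N\mathcal Z(o_i\mid s_i^n,a_{i-1}).$$

If all weights vanish at some step, it returns $W=0$ and an arbitrary path. $\mathrm{Pinned}(h,x)$ is the same filter with its first particle forced to follow $x$. The other particles choose parents among all $N$, and only $W$ is returned. For $N=1$, $W$ is the path likelihood used by RBSS.

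**Theorem 1** [Conditional Filter Identity (Andrieu et al., 2010)]. *Let $0<L(h)<\infty$, and let $P_h$ be the law of $\mathrm{Filter}(h)$. If $X\sim b_h$ and $W=\mathrm{Pinned}(h,X)$, then $(X,W)$ has law $\frac{w}{L(h)}P_h(dx,dw)$.*

## 3 Reference-Based POMDPs with Unbounded Weights

We keep the setting of Liang et al. (2026), except for their divergence assumption.

1. The spaces are standard Borel, and $\mathcal Z$ is a finite density with respect to a fixed $\sigma$-finite measure.
2. Rewards lie in $[0,1]$, and the horizon is $D<\infty$.
3. The reference policy is $\bar\pi(\cdot\mid b)=\int\pi^{\mathrm{fo}}(\cdot\mid s)\,b(ds)$ for a fully observed, possibly randomized, policy $\pi^{\mathrm{fo}}$.
4. A *call* is a draw from $b_0$, a draw from $\pi^{\mathrm{fo}}(\cdot\mid s)$, a draw $(s',o,r)$ from the generative model $\mathcal G(s,a)$, or an evaluation of $\mathcal Z$.

At temperature $\eta>0$, the optimal value is $\mathcal V=0$ at depth $D$, and at smaller depths

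$$\mathcal Q(h,a)=\int R(x,a)\,b_h(dx)+\gamma\,\mathbb E\big[\mathcal V(hao)\mid h,a\big],\qquad \mathcal V(h)=\frac1\eta\log\int e^{\eta\mathcal Q(h,a)}\,\bar\pi(da\mid b_h).$$

At the empty history we write $\mathcal Q(b_0,a)$. Set

$$\mathcal V_{\max}=\sum_{t<D}\gamma^t,\qquad\beta=\eta\mathcal V_{\max},\qquad B=13e^\beta\mathcal V_{\max}.$$

Then $\eta\mathcal Q$ and $\eta\mathcal V$ lie in $[0,\beta]$.

To measure the weights, run a policy $\pi$ for $t$ steps. Let $h$ be the history and $X$ the hidden path, and let $W=\mathrm{Pinned}(h,X)$. For $\alpha>1$ define

$$d_\alpha(N)=\sup_{\pi,\ 0\le t<D}\Big(\mathbb E^\pi\big[(W/L(h))^{\alpha-1}\big]\Big)^{1/(\alpha-1)},$$

with the essential supremum when $\alpha=\infty$. This quantity is at least $1$ and is nondecreasing in $\alpha$. For $N=1$, the ratio $W/L(h)$ is the density of the posterior with respect to the prior. So $\log d_\alpha(1)$ is a Rényi divergence of order $\alpha$, averaged over histories, and

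$$d_\alpha(1)\le d_\infty(1)\le d_\infty^{\max}.$$

## 4 Algorithm

### 4.1 Anchored Belief Sampling

For $c>0$, the procedure $\mathrm{Draw}(h,c)$ repeats $(X,W)\leftarrow\mathrm{Filter}(h)$, accepts with probability $\min\{1,W/c\}$, and returns the first accepted path. Its law $\nu_c$ is a clipped belief, which can be far from $b_h$.

Given an anchor $X\sim b_h$, draw a threshold $C$ uniformly from $(0,\mathrm{Pinned}(h,X))$. Lemma 1 shows that for a smooth functional $\Phi$, the tangent of $\Phi$ at $\nu_C$, evaluated at $X$, has mean exactly $\Phi(b_h)$. For example, if $Y,Y'$ are independent draws from $\nu_C$ and $f$ is bounded, then

$$\mathbb E\big[2f(X)f(Y)-f(Y)f(Y')\big]=\Big(\int f\,db_h\Big)^2.$$

Neither $L(h)$ nor a bound on the weights is used.

### 4.2 Unbiased Backup

The tangent of the backup involves nonlinear functions of means. Fix a moment order $k\ge2$. For smooth, compactly supported $f:\mathbb R\to\mathbb R$, let

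$$\hat f(\omega)=\frac1{2\pi}\int f(m)e^{-\mathrm i\omega m}dm,\qquad \|f\|_*=\|f\|_{L^1}+\|f^{(4)}\|_{L^1}.$$

The next procedure estimates $f(\mathbb E\xi)$ from a sampler $\xi$ with $\|\xi\|_k=(\mathbb E|\xi|^k)^{1/k}\le\sigma$.

> **Lift**$(f,\xi,\sigma)$
> 1. Draw $\omega$ from the density $\psi(\omega)=\sqrt2/(\pi(1+\omega^4))$, and set $\lambda=1+k\omega^2\sigma^2$.
> 2. Draw $n\sim\mathrm{Poisson}(\lambda)$ and independent samples $\xi_1,\dots,\xi_n$.
> 3. Return the real part of $\dfrac{\hat f(\omega)}{\psi(\omega)}\displaystyle\prod_{j=1}^n\Big(1+\frac{\mathrm i\omega\xi_j}\lambda\Big)$.

Means under a clipped belief may leave $[0,\beta]$, so we modify the exponential outside that interval. Take the piecewise linear function through $(-2,0)$, $(-1,-1)$, $(\beta+1,\beta+1)$ and $(2\beta+2,0)$, extended by zero. Convolve it with a fixed smooth even probability density on $[-1,1]$ to get $\rho$, and put $g=e^\rho$. Then

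$$g(m)=e^m\text{ on }[0,\beta],\qquad e^{-1}\le g\le e^{\beta+1},\qquad|g'|\le g,\qquad g=1\text{ outside }[-3,2\beta+3].\tag{1}$$

Let $f_{\log}$ and $f_{\mathrm{inv}}$ be $\log z$ and $1/z$ multiplied by a smooth cutoff. The cutoff equals $1$ on $[e^{-1},e^{\beta+1}]$, vanishes outside $[1/4,e^{\beta+1}+1]$, and has derivatives bounded independently of $\beta$. Put

$$\sigma_1=1+\|g-1\|_*,\qquad\sigma_2=\|f_{\log}\|_*+1+\|f_{\mathrm{inv}}\|_*\big(\sigma_1+4B\|g'\|_*\big).$$

Both are $B^{O(1)}$.

> **Estimate-$\mathcal Q$**$(h,x,a)$
> 1. Draw $(s',o,r)\sim\mathcal G(x,a)$.
> 2. Return $\eta r+\gamma\cdot$Estimate-$\mathcal V(hao,(x,s'))$.
>
> **Estimate-$\mathcal V$**$(h,x)$
> 1. If $h$ has depth $D$, return $0$.
> 2. Return the average of $\lceil4k\sigma_2^2\rceil$ independent copies of Tangent$(h,x)$.
>
> **Tangent**$(h,x)$
> 1. Draw $c$ uniformly from $(0,\mathrm{Pinned}(h,x))$.
> 2. Define four samplers, with fresh randomness at every use:
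>    - $\mathsf A$ draws an action from $\pi^{\mathrm{fo}}(\cdot\mid\mathrm{Draw}(h,c))$.
>    - $\mathsf Q_a$ returns Estimate-$\mathcal Q(h,\mathrm{Draw}(h,c),a)$.
>    - $\mathsf G_a$ returns $1+\mathrm{Lift}(g-1,\mathsf Q_a,2B)$.
>    - $\mathsf F$ draws $a$ from $\mathsf A$ and returns $\mathsf G_a$.
> 3. Draw $a'\sim\pi^{\mathrm{fo}}(\cdot\mid x)$, draw $a$ from $\mathsf A$, and set $\xi\leftarrow$ Estimate-$\mathcal Q(h,x,a)$.
> 4. Return $\mathrm{Lift}(f_{\log},\mathsf F,\sigma_1)-1+\mathrm{Lift}(f_{\mathrm{inv}},\mathsf F,\sigma_1)\big[\mathsf G_{a'}+\mathrm{Lift}(g',\mathsf Q_a,2B)\,(\xi-\mathsf Q_a)\big]$.

### 4.3 ARBS

A *run* for a root action $a$ draws $s_0\sim b_0$ and returns $\hat Q=$ Estimate-$\mathcal Q(\emptyset,s_0,a)$. Its *duration* $T$ counts one unit for each use of Filter or Pinned, and one for each call made outside them. A unit costs at most $3ND$ calls.

The duration can have infinite mean, so ARBS stratifies by it. Given a bound $d\ge d_\alpha(N)$, set

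$$\hat Q_1=\hat Q\,\mathbf 1\{T\le2d\},\qquad\hat Q_j=\hat Q\,\mathbf 1\{d2^{j-1}<T\le d2^j\}\quad(j\ge2).$$

To sample $\hat Q_j$, we abort a run before its duration exceeds $d2^j$. A *round* averages $n_j$ independent copies of $\hat Q_j$ for each $j\le J$ and adds these averages. It stops and returns $0$ if its total duration would exceed $16\bar T$. ARBS returns $1/\eta$ times the median of $O(\log(1/\delta))$ independent rounds. The parameters $k,J,n_j,\bar T$ are given in Appendix A.2.

### 4.4 Convergence Analysis

**Theorem 2** [Unbiased $\mathcal Q$-Value Estimate]. *Under Assumptions 1–4 alone, for all $N\ge1$, $k\ge2$ and $a\in\mathcal A$, a run ends almost surely, and*

$$\mathbb E\hat Q=\eta\mathcal Q(b_0,a),\qquad\|\hat Q\|_k\le2B.$$

**Theorem 3** [Accuracy of the ARBS $\mathcal Q$-Value Estimate]. *Let $\alpha\in(1,\infty]$, $d_\alpha(N)\le d$, $0<\varepsilon\le1/\eta$ and $0<\delta\le1/4$. For any action $a$, ARBS estimates $\mathcal Q(b_0,a)$ within $\varepsilon$ with probability at least $1-\delta$. Its number of calls is always at most*

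$$Nd\,(BD)^{cD}\,(\eta\varepsilon)^{-2}\log\frac1\delta\qquad\text{if }\alpha>\tfrac32,$$

$$Nd\,\Big(BD\log\frac2{\eta\varepsilon}\Big)^{cD}(\eta\varepsilon)^{-1/(\alpha-1)}\log\frac1\delta\qquad\text{if }\alpha\le\tfrac32,$$

*where $c$ depends only on $\alpha$.*

The case $N=1$, $\alpha=\infty$ covers the assumptions of Liang et al. and reduces $(d/\varepsilon)^{4D-2}$ to $O(d/\varepsilon^2)$. Several root actions are handled by a union bound. Under their assumption, any interior history can be treated at an extra logarithmic cost (end of Appendix A.2).

The threshold arises as follows. Put $p=\alpha-1<1$. A run lasts longer than $dz$ with probability about $z^{-p}$, and a run capped at $dz$ has mean duration about $dz^{1-p}$. Variance times cost at this level is then about $dz^{1-2p}$, which is summable over dyadic $z$ when $p>1/2$. The main difficulty is that deeper anchors descend from clipped beliefs and are correlated with the sampled actions. Lemma 3 controls this distortion.

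The freedom to choose $N$ lets us remove the divergence from the bound. Let $\ell_s(h)$ be the density of the observations in $h$, given its actions and given that the state emitting its first observation is $s$. Call the POMDP **$\kappa$-dominated** if $\ell_s\le\kappa\ell^*$ for all $s$, for some $\ell^*\ge0$ with

$$\ell^*(\emptyset)=1,\qquad\int\ell^*(hao)\,do=\ell^*(h)\quad\text{for all }h,a.\tag{2}$$

Two classes of models have this property.

- **Finite state spaces.** Take $\kappa=|\mathcal S|$, and let $\ell^*$ be the average of the $\ell_s$.
- **Dominated noise.** Suppose $\mathcal T(\cdot\mid s,a)\le\kappa_1\mathcal T^*(\cdot\mid a)$ and $\mathcal Z(o\mid s,a)\le\kappa_2\mathcal Z^*(o\mid a)$ for a probability kernel $\mathcal T^*$ and a probability density $\mathcal Z^*$. Use these for the first observation and the following transition, and the true model afterwards. This gives $\ell^*$ with $\kappa=\kappa_1\kappa_2$. Fixed nondegenerate Gaussian motion and sensor noise around bounded means is an example.

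**Theorem 4** [Planning without a Divergence Assumption]. *A $\kappa$-dominated POMDP has $d_2(N)\le(1+\kappa/N)^D$. Hence ARBS with $N=\lceil\kappa D\rceil$ achieves the accuracy in Theorem 3 with*

$$\kappa\,(BD)^{O(D)}\,(\eta\varepsilon)^{-2}\log(1/\delta)$$

*calls.*

The proof uses a recursion familiar from particle Gibbs samplers (Lindsten et al., 2015; Andrieu et al., 2018). Averaging it over observations removes the need for lower bounds on densities. Golowich et al. (2026) also analyze particle filters without mixing, taking coverage and $\chi^2$ bounds as hypotheses.

It matters here that the threshold in Theorem 3 lies below two. Consider a static, exactly observed bit with prior probability $z$. Then $d_\alpha(N)^{\alpha-1}\ge z(Nz)^{1-\alpha}$, which is unbounded as $z\to0$ for every $\alpha>2$, although $\kappa=2$.

## 5 Lower Bound

**Theorem 5** [Optimality of the Rates]. *Fix $\eta>0$, $\gamma\in(0,1]$ and $\alpha\in(1,\infty]$. There are $c,\varepsilon_0>0$ such that the following holds for all $D\ge2$, $d\ge6$, $\varepsilon\le\varepsilon_0$ and $\delta\le1/4$. Suppose an algorithm makes at most $n$ calls and estimates $\mathcal Q(b_0,a)$ within $\varepsilon$, with probability at least $1-\delta$, on every finite POMDP with $d_\alpha(1)\le d$. Then*

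$$n\ge c\,d\,\varepsilon^{-\max\{2,\,1/(\alpha-1)\}}\log(1/\delta).$$

*For the class of $\kappa$-dominated POMDPs with $\kappa\ge6$, the same guarantee requires $n\ge c\,\kappa\,\varepsilon^{-2}\log(1/\delta)$.*

The algorithm may be adaptive and may query arbitrary states and observations. In the hard instances, it learns about the value only by linking two states through their observations. Each link costs many calls, which is why the divergence and the accuracy multiply. The proof is in Appendix A.4.

**Remark.** A factor exponential in $\eta$ is also unavoidable. Take $D=2$, a deterministic state path, and a uniform reference over $\lfloor e^{\eta/2}\rfloor$ actions. At the second step, either one unknown action pays $1$ or no action pays. Here $d_\infty^{\max}=1$ and the two $\mathcal Q$-values differ by at least $\gamma/2$, yet distinguishing them takes $\Omega(e^{\eta/2})$ calls. The bound of Liang et al., in which $\eta$ does not appear, must therefore be read with temperature-dependent constants.

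## 6 Summary

The trajectory that generates a simulated history is an exact sample of its belief, and one such sample corrects the bias of weight clipping. Built on this fact, ARBS attains the optimal dependence on accuracy, confidence and divergence under the assumptions of RBSS. It keeps that dependence at every Rényi order above $3/2$, and no algorithm keeps it below $3/2$. We leave open the optimal dependence on the horizon, and whether the logarithmic factors for $\alpha\le3/2$ are necessary.

## A Appendix: Theoretical Analysis

**Notation.** We write $\nu(f)=\int f\,d\nu$, and $\|\nu-\nu'\|$ for the total variation norm. A pair $(h,x)$ is *regular* if $0<L(h)<\infty$ and $x$ has positive likelihood. Under any policy, the history and the hidden path form a regular pair almost surely. For the analysis, let Estimate-$\mathcal V$ return $0$ at all other pairs. Lemma 3 will show that a run almost surely never reaches one.

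### A.1 Unbiasedness

Fix $h$ with $0<L(h)<\infty$. Let $X\sim b_h$, let $W=\mathrm{Pinned}(h,X)$, and let $C$ be uniform on $(0,W)$. By Theorem 1,

$$\mu_c(E):=\Pr(X\in E,\ C\le c)=\frac1{L(h)}\int\mathbf 1_E(x)\min\{w,c\}\,P_h(dx,dw).\tag{3}$$

Let $u_h(c)=\Pr(C\le c)$ be the mass of $\mu_c$. It is continuous, and positive for $c>0$. Hence the *rank* $U=u_h(C)$ is uniform on $(0,1)$. By (3), each trial of $\mathrm{Draw}(h,c)$ is accepted with probability $L(h)u_h(c)/c$, and $\nu_c=\mu_c/u_h(c)$.

**Lemma 1** [Anchor identity]. *Let $\Phi$ be a functional on probability measures over paths. Let $\varphi_\nu(x)$ be jointly measurable and uniformly bounded, and suppose that, uniformly in $\nu,\nu'$,*

$$\Phi(\nu')=\nu'(\varphi_\nu)+O(\|\nu'-\nu\|^2).\tag{4}$$

*Then $\mathbb E\,\varphi_{\nu_C}(X)=\Phi(b_h)$.*

*Proof.* By (4), $\Phi(\nu)=\nu(\varphi_\nu)$, and $\Phi$ is bounded and continuous in total variation. Put $\Psi(c)=u_h(c)\Phi(\nu_c)$. Then $\Psi(0+)=0$ and $\Psi(\infty)=\Phi(b_h)$.

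By (3), $c\mapsto\mu_c$ is Lipschitz. So $c\mapsto\nu_c$ is Lipschitz on each compact subinterval of $(0,\infty)$. On such an interval, (4) gives

$$\Psi(c')-\Psi(c)=(\mu_{c'}-\mu_c)(\varphi_{\nu_c})+O(|c'-c|^2).$$

Thus $\Psi$ is locally Lipschitz. By (3) and dominated convergence, its right derivative is $L(h)^{-1}\int\varphi_{\nu_c}(x)\mathbf 1\{w>c\}\,dP_h$. Integrating over $c$ and using Theorem 1,

$$\Phi(b_h)=\frac1{L(h)}\int\!\!\int_0^w\varphi_{\nu_c}(x)\,dc\;P_h(dx,dw)=\mathbb E\,\varphi_{\nu_C}(X).\qquad\square$$

**Lemma 2** [Functions of a mean]. *If $\|\xi\|_k\le\sigma$, then $\mathrm{Lift}(f,\xi,\sigma)$ has mean $f(\mathbb E\xi)$ and $L^k$ norm at most $\|f\|_*$. It uses $1+k\sigma^2$ samples in expectation.*

*Proof.* Condition on $\omega$, and let $\Pi$ be the product in step 3. The Poisson generating function gives $\mathbb E\Pi=e^{\mathrm i\omega\mathbb E\xi}$. By Minkowski's inequality in $L^{k/2}$, and since $\lambda\ge\max\{1,k\omega^2\sigma^2\}$,

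$$\mathbb E\Big|1+\frac{\mathrm i\omega\xi}\lambda\Big|^k\le\Big(1+\frac{\omega^2\sigma^2}{\lambda^2}\Big)^{k/2}\le e^{1/(2\lambda)}\le1+\frac1\lambda.$$

Hence $\mathbb E|\Pi|^k\le e$. Also $(1+\omega^4)|\hat f(\omega)|\le\|f\|_*/(2\pi)$, so $|\hat f/\psi|\le\|f\|_*/(2\sqrt2)$. This proves the norm bound. Fourier inversion gives the mean, and $\int\omega^2\psi=1$ gives the sample count. $\square$

The laws of the frequencies and Poisson counts in Lift do not depend on any output of the model. We may therefore draw them all in advance, and we call them the *skeleton* of the run. The skeleton fixes the tree of procedure invocations, apart from the number of trials inside each Draw.

An *operation* is one Draw, one Pinned, or one call made outside these. By Lemma 2, each Estimate-$\mathcal V$ directly causes $(kB)^{O(1)}$ operations and recursive invocations in expectation. The total number $M$ of operations is a function of the skeleton, and for an absolute constant $c_0$,

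$$\mathbb EM\le(kB)^{c_0D}.\tag{5}$$

**Lemma 3** [Law of the anchors]. *Fix the skeleton and a chain of nested Tangent invocations at depths $1,\dots,t$. Let them have arguments $(h_i,X_i)$, thresholds $C_i$ and ranks $U_i=u_{h_i}(C_i)$. For every integer $J\ge1$ there is a policy $\pi$ such that, for all $i\le t$,*

$$\Pr\big((h_i,X_i)\in\cdot\ ,\ U_1,\dots,U_{i-1}>2^{-J}\big)\le(4J)^{i-1}\,\mathbb P^\pi_i(\cdot).$$

*Here $\mathbb P_i^\pi$ is the law of the history and the hidden path after $i$ steps of $\pi$.*

*Proof.* Let $\pi$ begin with the root action. Then equality holds for $i=1$.

For the inductive step, consider Tangent$(h,X)$ with $X\sim b_h$, and let $Y,Y'$ be independent draws from $\nu_C$. Each Estimate-$\mathcal Q$ that it invokes takes its action from $\pi^{\mathrm{fo}}$ at one of $X,Y,Y'$, and its path from a *different* one. The skeleton determines which.

For $0\le j<J$, let $E_j=\{2^{-j-1}<U\le2^{-j}\}$, and let $\nu^j$ be the law of $X$ given $U\le2^{-j}$. Then

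$$\Pr(X\in\cdot\,,E_j)\le2^{-j}\nu^j\le b_h.$$

If $2^{-j-1}<u_h(c)\le2^{-j}$, then $\mu_c\le2^{-j}\nu^j$, and so $\nu_c\le2\nu^j$. Therefore the law of $(X,Y,Y')$ restricted to $E_j$ is at most $4\cdot2^{-j}(\nu^j)^{\otimes3}$. It follows that the law of the action and the path, restricted to $E_j$, is at most $4\,\bar\pi(\cdot\mid\nu^j)\otimes b_h$.

Define $\pi(\cdot\mid h)=J^{-1}\sum_{j<J}\bar\pi(\cdot\mid\nu^j)$. Summing over $j$, the law of the action and the path restricted to $\{U>2^{-J}\}$ is at most $4J\,\pi(\cdot\mid h)\otimes b_h$. So the sub-Markov kernel from $(h_i,X_i)$ to $(h_{i+1},X_{i+1})$, killed when $U_i\le2^{-J}$, maps $\mathbb P_i^\pi$ to at most $4J\,\mathbb P_{i+1}^\pi$. Kernels preserve inequalities between measures, which completes the induction. $\square$

*Proof of Theorem 2.* Ranks at regular pairs are positive. Letting $J\to\infty$ in Lemma 3 shows that irregular pairs are almost surely never reached. Each Draw then ends almost surely, and by (5) so does the run.

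Let $\bar v(h,x)$ be the mean of Estimate-$\mathcal V(h,x)$, and let $B_t=13e^\beta\sum_{i<D-t}\gamma^i\le B$. We prove by backward induction on the depth $t$ that

- (a) $|\bar v(h,x)|\le B_t$ for all $(h,x)$;
- (b) $\|\text{Estimate-}\mathcal V(h,x)-\bar v(h,x)\|_k\le1$ for all $(h,x)$;
- (c) $\int\bar v(h,x)\,b_h(dx)=\eta\mathcal V(h)$ whenever $0<L(h)<\infty$.

These hold at $t=D$, and (a) and (b) are trivial at irregular pairs. Assume them at depth $t+1$. Fix $h$ of depth $t$ with $0<L(h)<\infty$, and let $\bar q(x,a)$ be the mean of Estimate-$\mathcal Q(h,x,a)$. If $x\sim b_h$, then given the new observation $o$, the extended path has law $b_{hao}$. Hence, for every action $a$,

$$|\bar q|\le\beta+\gamma B_{t+1},\qquad\|\text{Estimate-}\mathcal Q(h,x,a)\|_k\le\eta+B+1\le2B,\qquad b_h(\bar q(\cdot,a))=\eta\mathcal Q(h,a).\tag{6}$$

For a probability measure $\nu$ on paths, define

$$m_\nu(a)=\nu(\bar q(\cdot,a)),\qquad F_\nu=\int g(m_\nu(a))\,\bar\pi(da\mid\nu),\qquad\Phi(\nu)=\log F_\nu,$$

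$$\varphi_\nu(x)=\log F_\nu-1+\frac1{F_\nu}\Big[\int g(m_\nu(a))\,\pi^{\mathrm{fo}}(da\mid x)+\int g'(m_\nu(a))\big(\bar q(x,a)-m_\nu(a)\big)\,\bar\pi(da\mid\nu)\Big].$$

By (1) and (6), $\Phi(b_h)=\eta\mathcal V(h)$.

Both $m_\nu$ and $\bar\pi(\cdot\mid\nu)$ are bounded linear functions of $\nu$, and $g$ has bounded derivatives. By Taylor's theorem, the $\nu'$-mean of the square bracket is $F_{\nu'}+O(\|\nu'-\nu\|^2)$. Since $F_\nu\ge e^{-1}$ for all $\nu$, expanding the logarithm gives (4).

Now condition on $x$, $c$ and the two actions in step 3 of Tangent. The remaining terms in step 4 are independent. By (6) and Lemma 2, $\mathsf G_a$ has mean $g(m_{\nu_c}(a))$ and $L^k$ norm at most $\sigma_1$. So $\mathsf F$ satisfies the same norm bound and has mean $F_{\nu_c}\in[e^{-1},e^{\beta+1}]$.

Apply Lemma 2 to the other terms and average over the two actions. Given $(x,c)$, Tangent then has mean $\varphi_{\nu_c}(x)$ and $L^k$ norm at most $\sigma_2$. Lemma 1 gives (c).

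For (a), use $|g'|\le g$, and note that $|m|\le2\beta+3$ wherever $g'(m)\ne0$. Then

$$|\varphi_\nu|\le(\beta+2)+e^{\beta+2}+(\beta+\gamma B_{t+1})+(2\beta+3)\le13e^\beta+\gamma B_{t+1}=B_t.$$

For (b), symmetrization and Khintchine's inequality show that an average of $n$ independent copies is within $2\sigma_2\sqrt{k/n}$ of its mean in $L^k$. This is at most $1$ for $n\ge4k\sigma_2^2$.

The theorem follows from (6) at the empty history. $\square$

### A.2 Convergence Analysis

**Lemma 4** [Duration of a run]. *Let $0<p\le3/4$ and $d\ge d_{1+p}(N)$. For every integer $J\ge1$,*

$$\mathbb E\min\Big\{1,\frac T{d2^J}\Big\}\le\Gamma_J2^{-pJ},\qquad\Gamma_J:=(kB)^{c_0D}(4J)^D.$$

*Proof.* First let $X\sim b_h$, and let $\tau$ be the number of trials of one $\mathrm{Draw}(h,C)$. Then $\mathbb E[\tau\mid C]=C/(L(h)U)$. As functions of $C$, the variable $C^p$ is increasing and $U^{-p}$ is nonincreasing. By Jensen's inequality and Chebyshev's association inequality,

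$$\mathbb E\tau^p\le\mathbb E\big[(C/L(h))^p\big]\;\mathbb E U^{-p}\le4\,\mathbb E\big[(W/L(h))^p\big].$$

Thus $\mathbb E\tau^p\le4d^p$ whenever $(h,X)\sim\mathbb P_t^\pi$ for some policy $\pi$ and some $t<D$.

Now fix the skeleton and one Draw of the actual run, at depth $t\le D-1$. Apply Lemma 3 to the Tangent invocations that contain it. The probability that $i$ is the first index with $U_i\le2^{-J}$ is at most $(4J)^{i-1}2^{-J}$. If there is no such $i<t$, use $\min\{1,z\}\le z^p$ and the bound above. This gives

$$\mathbb E\min\Big\{1,\frac\tau{d2^J}\Big\}\le\sum_{i=1}^{t-1}(4J)^{i-1}2^{-J}+4(4J)^{t-1}2^{-pJ}\le(4J)^D2^{-pJ}.$$

Every other operation has duration $1$ and obeys the same bound, because $d\ge1$. The function $\min\{1,\cdot\}$ is subadditive. Summing over the $M$ operations and applying (5) proves the lemma. $\square$

*Proof of Theorem 3.* Put $p=\min\{\alpha-1,3/4\}$ and $\bar\varepsilon=\eta\varepsilon\le1$. Implied constants depend only on $\alpha$.

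Lemma 4 gives $\Pr(T>d2^j)\le\Gamma_j2^{-pj}$. It also bounds the mean duration of a sample of $\hat Q_j$ by

$$T_j:=d\,\Gamma_j2^{(1-p)j}.$$

By Theorem 2 and Hölder's inequality,

$$\mathbb E\hat Q_j^2\le v_j:=8B^2\Gamma_j2^{-pj(1-2/k)},\qquad\Big|\eta\mathcal Q(b_0,a)-\sum_{j\le J}\mathbb E\hat Q_j\Big|\le2B\Gamma_J2^{-pJ(1-1/k)}.\tag{7}$$

Set

$$S=\sum_{j\le J}\sqrt{v_jT_j}=B\sqrt{8d}\sum_{j\le J}\Gamma_j2^{j(1/2-p+p/k)},$$

$$n_j=\Big\lceil\frac{64S}{\bar\varepsilon^2}\sqrt{v_j/T_j}\Big\rceil,\qquad\bar T=\frac{64S^2}{\bar\varepsilon^2}+\sum_{j\le J}T_j.$$

Without its cap, a round has variance at most $\bar\varepsilon^2/64$ and mean duration at most $\bar T$. Suppose the bias in (7) is at most $\bar\varepsilon/2$. By the inequalities of Chebyshev and Markov, a capped round is then $\bar\varepsilon$-accurate with probability at least $7/8$. By Hoeffding's inequality, the median of $O(\log(1/\delta))$ rounds fails with probability at most $\delta$. The total number of calls is $O(ND\bar T\log(1/\delta))$. It remains to choose $k$ and $J$.

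*Case $\alpha>3/2$.* Let $p_0=(p-\frac12)/2>0$ and $k=p/p_0\ge6$. Then $\Gamma_j\le K_02^{p_0j/2}$ for all $j$, with $K_0=(BD)^{O(D)}$. Since $\frac12-p+p/k=-p_0$, we get $S=O(BK_0\sqrt d)$.

Moreover, $\sum_{j\le J}T_j=O(dK_02^{J/2})$, and the bias is at most $2BK_02^{-J/2}$. Take the least $J$ with $2^{J/2}\ge4BK_0/\bar\varepsilon$. Then $\bar T\le d(BD)^{O(D)}\bar\varepsilon^{-2}$.

*Case $\alpha\le3/2$.* Let $H=BD\log(2/\bar\varepsilon)\ge9$, and for a constant $c_1\ge1$ take

$$k=J=\big\lceil p^{-1}\log_2(H^{c_1D}/\bar\varepsilon)\big\rceil.$$

Then $J=O(c_1H^2)$, so $8B\Gamma_J\le(c_1H)^{O(D)}\le H^{c_1D}$ once $c_1$ is large enough. Fix such a $c_1$. For $j\le J$ we have $2^{pj/k}\le2$. Hence the bias is at most $4B\Gamma_J2^{-pJ}\le\bar\varepsilon/2$, and

$$S^2\le32\,dB^2J^2\Gamma_J^2\,2^{(1-2p)J},\qquad\sum_{j\le J}T_j\le dJ\Gamma_J2^J.$$

Finally, $2^{-2pJ}\le\bar\varepsilon^2$ and $2^J\le H^{O(D)}\bar\varepsilon^{-1/p}$. So $\bar T\le dH^{O(D)}\bar\varepsilon^{-1/p}$. $\square$

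**Interior histories.** Suppose $d_\infty^{\max}\le d$, and take $N=1$. The weight bound now holds after every history. The proofs above therefore apply to runs Estimate-$\mathcal Q(h,X,a)$ with $X\sim b_h$, at any $h$ with $0<L(h)<\infty$.

Since $T_j\ge d$, ARBS uses $n=O(d^{-1}\bar T\log(1/\delta))$ such starting paths. Generate each by $\lceil d\log(n/\delta)\rceil$ steps of independent Metropolis–Hastings with prior proposals. With weights at most $d$, this chain is within total variation distance $(1-1/d)^i$ of $b_h$ after $i$ steps (Mengersen and Tweedie, 1996). The failure probability grows by at most $\delta$, and the cost by a factor $O(\log(n/\delta))$.

### A.3 Dominated Models

*Proof of Theorem 4.* Fix a regular pair $(h,x)$ of depth $t$. Write $h_i$ for the prefix of depth $i$, and $h_{i:t}=(a_{i-1},o_i,\dots,a_{t-1},o_t)$. In $\mathrm{Pinned}(h,x)$, let $W_i$ be the product of the first $i$ factors of $W$. Set $E_0=L(h)$ and

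$$E_i=\mathbb E\Big[W_{i-1}\,\frac1N\sum_{n=1}^N\ell_{s_i^n}(h_{i:t})\Big],\qquad1\le i\le t.$$

Then $E_t=\mathbb EW_t$.

For an unpinned particle, the mean of $\ell_{s_1^n}(h_{1:t})$ is $L(h)$. For $i\ge2$, the mean of $\ell_{s_i^n}(h_{i:t})$ given the earlier steps is

$$\frac{\sum_{n'}\ell_{s_{i-1}^{n'}}(h_{i-1:t})}{\sum_{n'}\mathcal Z(o_{i-1}\mid s_{i-1}^{n'},a_{i-2})}.$$

The denominator cancels the sum in the last factor of $W_{i-1}$. For the pinned particle, use $\ell_s\le\kappa\ell^*$. Together these give

$$E_i\le E_{i-1}+\frac\kappa N\,\ell^*(h_{i:t})\,\mathbb EW_{i-1}.$$

By induction on $t$, we get $\mathbb EW_t\le f(h_t)$. Here $f$ does not depend on $x$ and is defined by

$$f(\emptyset)=1,\qquad f(h_t)=L(h_t)+\frac\kappa N\sum_{i=1}^tf(h_{i-1})\,\ell^*(h_{i:t}).$$

Under a policy $\pi$, the history has density $L(h_t)$ with respect to the measure $\prod_{i\le t}\pi(da_{i-1}\mid h_{i-1})\,do_i$. Let $y_t$ be the integral of $f(h_t)$ against this measure. Then $\mathbb E^\pi[W/L(h_t)]\le y_t$.

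Integrating from the last observation backwards and using (2),

$$y_t=1+\frac\kappa N\sum_{i=1}^ty_{i-1}.$$

So $y_t=(1+\kappa/N)^t$. For $N=\lceil\kappa D\rceil$ this gives $d_2(N)\le e$, and Theorem 3 applies with $\alpha=2$. $\square$

### A.4 Lower Bound

*Proof of Theorem 5.* We draw a random POMDP whose value encodes the mean $\theta$ of a coin. We then simulate the algorithm with few tosses of that coin.

*Construction.* Fix an integer $K\ge1$, a probability $\zeta\in(0,1]$ and $\Delta\in(0,1/4]$. Let $\theta\in\{\frac14,\frac14+\Delta\}$, let $m=(n+1)K$, and let $I$ be a large even integer.

A state consists of an index $i\in[I]$, with label $y_i=(-1)^i$, and a stage in $\{0,1,2\}$. Initially the index is uniform and the stage is $0$. Each step keeps the index and advances the stage, and stage $2$ is absorbing. The actions are $\pm1$, and $\pi^{\mathrm{fo}}$ is uniform. The reward is $\mathbf 1\{a=y_i\}$ at stage $1$ and zero otherwise.

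For $i\in[I]$ and $j\in[m]$, independently draw fair signs $z_j$, uniform values $c_{ij}\in[K]$, and coins $\chi_{ij}\in\{\pm1\}$ of mean $\theta$. Put $e_{ij}=y_iz_j\chi_{ij}$. With probability $\zeta$, the stage-$1$ state $i$ emits the *symbol* $(j,c_{ij},e_{ij})$ for a uniform $j$. In all other cases the observation is null.

*Value and divergence.* Let $I\to\infty$. For each of the $2Km$ symbols $(j,c,e)$, the fraction of indices that can emit it tends almost surely to $1/(2K)$. Their mean label tends to $\theta z_je$. A stage-$1$ belief with mean label $\bar y$ has value $\frac12+\eta^{-1}\log\cosh(\eta\bar y/2)$.

So for large $I$, both of the following hold with probability at least $1-\delta/2$.

- The ratio of posterior to prior is at most $3K$ on histories containing a symbol, and is $1$ on the others.
- $\mathcal Q(b_0,a)$ is within $\varepsilon/4$ of $Q_\theta=\gamma/2+\gamma\zeta\eta^{-1}\log\cosh(\eta\theta/2)$.

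Let $\varepsilon_1=\gamma\tanh(\eta/8)/24$, and require $\zeta\Delta=\varepsilon/(4\varepsilon_1)$. The two values of $Q_\theta$ then differ by at least $\frac12\gamma\zeta\Delta\tanh(\eta/8)=3\varepsilon$. We will choose $K$ so that the model lies in the required class on the event above. Comparing the algorithm's output with the midpoint then identifies $\theta$ with error probability at most $3\delta/2$.

*Simulation.* We draw all $c_{ij}$ in advance. We generate $e_{ij}$ only when it is needed, and then call the cell $(i,j)$ *open*. This happens in two ways. A call to $\mathcal G$ may emit the symbol of that cell. Or $\mathcal Z$ may be evaluated at the stage-$1$ state $i$ and a symbol $(j,c,e)$ with $c=c_{ij}$. An evaluation with $c\ne c_{ij}$ is answered by $0$ and opens nothing.

When the first cell of column $j$ opens, we draw $e_{ij}$ as a fair sign and toss no coin. This is exact, because $z_j$ makes $e_{ij}$ fair and independent of the coins. When a second cell opens, we toss the coin of the first cell, which determines $z_j$. Every cell after the first also takes one toss of its own. So the number of tosses is at most twice the number of openings that are not first in their column.

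A call to $\mathcal G$ chooses a uniform column. In expectation, at most $n^2/m\le n/K$ such calls choose a column that already has an open cell.

Next consider evaluations of $\mathcal Z$. At most $2n/K$ cells are queried $K/2$ or more times. Given the algorithm's view, the value $c_{ij}$ of a closed cell is uniform on the values not yet excluded. So a query to a closed cell with fewer than $K/2$ earlier queries opens it with probability at most $2/K$. Evaluations therefore open at most $4n/K$ cells in expectation.

In total, the expected number of tosses is at most $10n/K$.

*Testing.* We use Lemma 1 of Kaufmann et al. (2016) in the following form. If a sequential test between two coins errs with probability at most $x<1/2$ under each, then its expected number of tosses under the first coin, times the KL divergence from the first coin to the second, is at least $(1-2x)\log\frac{1-x}x$.

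For $x=3\delta/2$, this quantity is at least $\frac1{12}\log(1/\delta)$. The divergence between our coins is at most $2\Delta^2$. Hence

$$n\ge\frac{K\log(1/\delta)}{240\,\Delta^2}.\tag{8}$$

*Parameters.* Let $\varepsilon\le\varepsilon_1$. First take $\zeta=1$, $\Delta=\varepsilon/(4\varepsilon_1)$ and $K=\lfloor d/3\rfloor$. Then $d_\alpha(1)\le3K\le d$, and (8) gives $n=\Omega(d\varepsilon^{-2}\log(1/\delta))$.

This model is also $6K$-dominated. For each of the three starting stages, replacing the emitted symbol by a uniform symbol loses a factor of at most $2K$, and we let $\ell^*$ be the average of the three resulting laws. Taking $K=\lfloor\kappa/6\rfloor$ gives the claim for $\kappa$-dominated models.

Finally, let $p=\alpha-1<1/2$. Take $\Delta=1/4$, $\zeta=\varepsilon/\varepsilon_1$ and

$$K=\Big\lfloor\tfrac13\big((d^p-1)/\zeta\big)^{1/p}\Big\rfloor.$$

Then $d_\alpha(1)^p\le1+\zeta(3K)^p\le d^p$. Since $d^p-1\ge(1-6^{-p})d^p$, we have $K\ge1$ and $K=\Omega(d\varepsilon^{-1/p})$ once $\varepsilon_0$ is small enough. Now (8) gives $n=\Omega(d\varepsilon^{-1/(\alpha-1)}\log(1/\delta))$. $\square$
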